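\documentclass[12pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\newcommand{\Cred}{\mathscr C}
\newcommand{\cL}{\mathcal L}
\newcommand{\cT}{\mathcal T}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cK}{\mathcal K}
\newcommand{\cS}{\mathcal S}
\newcommand{\fN}{\mathfrak N}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Id}{\operatorname{Id}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title[Exponential Stability of Credal Semigroups]{A Characterization of
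Exponential Stability on Credal Hyperspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Credal hyperspaces; sublinear Markov semigroups; Doeblin--Fortet
inequality; Liouville property; Harris theorem}
\subjclass[2020]{Primary 47H20, 60J35; Secondary 47H10, 37A30}

\begin{document}

\begin{abstract}
A sublinear Markov semigroup acts on credal sets, that is, on compact convex
sets of probability measures. Caprio, Chen, Chau and Muandet proved that this
action has a unique, exponentially attracting fixed point when the state space
is compact and all the underlying Markov models contract the Wasserstein
distance at a common rate. We replace these hypotheses by a necessary and
sufficient condition. It applies to the Wasserstein distance on any complete
separable metric space and to weighted total variation on any measurable
space. The credal evolution is exponentially stable if and only if the
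semigroup satisfies a Doeblin--Fortet inequality and has at most one invariant
credal set. Uniqueness may be replaced by a Liouville property, or by the
requirement that every viable set meet every absorbing set. No coupling,
minorization, aperiodicity or continuity in time is assumed. We deduce
criteria that extend the contraction theorem and, for semigroups continuous
from above, the recent nonlinear Harris theorems. We also exhibit two Markov
models on the line, neither of them ergodic, whose joint credal evolution is
exponentially stable.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A credal set describes a probability law that is only partly known, by listing
the laws compatible with the available information. When the dynamics are also
uncertain, the upper expectation of an observable $f$ at time $t$, as a
function of the initial state, is given by a sublinear Markov semigroup
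$\cT_tf$. Credal sets then evolve by duality. Writing
$h_\cP(f)=\sup_{\mu\in\cP}\mu f$, the credal set $\fN_t(\cP)$ reached from
$\cP$ is determined by
\[
 h_{\fN_t(\cP)}(f)=h_\cP(\cT_tf).
\]
We call this evolution \emph{exponentially stable} if there are $M,\lambda>0$
such that, in Hausdorff distance,
\begin{equation}\label{eq:stable}
 d_H\bigl(\fN_t(\cP),\fN_t(\cQ)\bigr)\le Me^{-\lambda t}d_H(\cP,\cQ)
 \qquad\text{for all }\cP,\cQ\text{ and }t\ge0.
\end{equation}

Caprio, Chen, Chau and Muandet \cite[Section~7]{CCCM} established
\eqref{eq:stable}, with $M=1$, for the Nisio semigroup of a family of Markov
models on a compact metric space, provided that every model contracts the
Wasserstein distance $W_1$ at rate $\lambda$. They deduced that a unique
invariant credal set attracts all others exponentially. They list noncompact
spaces and eventual contraction among the directions left open. In weighted
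total variation, Zhao and Zhao \cite{ZZ1,ZZ2} have since obtained exponential
stability from a Lyapunov function and a quantitative local mixing estimate.

In these results the hypotheses already contain a numerical bound on how fast
the initial state is forgotten. We show that the quantitative input can be
reduced to a regularity estimate, the \emph{Doeblin--Fortet inequality}
\begin{equation}\label{eq:DF}\tag{DF}
 \Lip(\cT_\tau f)\le\alpha\Lip(f)+C\,m|f|\qquad\text{for all }f,
\end{equation}
for some $\tau>0$, $\alpha\in(0,1)$, $C\ge0$ and some probability measure $m$
with finite first moment. This inequality does not imply mixing. On a finite
state space, for example, it holds for every semigroup. What must be added to
it is purely qualitative.

\textbf{Main Contributions.}
Our results concern regular semigroups, defined in Section~\ref{sec:prelim}.
This class includes the semigroups of \cite{CCCM}.
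\begin{enumerate}[label=(\roman*),leftmargin=*]
\item We prove that exponential stability is equivalent to \eqref{eq:DF}
together with any one of three properties: there is at most one invariant
credal set; bounded invariant functions are constant; every viable set meets
every absorbing set. One proof covers $W_1$ on complete separable metric
spaces and weighted total variation on measurable spaces. This is
Theorem~\ref{thm:main} in Section~\ref{sec:main}. The same section treats
discrete time and perturbations.

\item We show that \eqref{eq:DF} alone yields a Lyapunov inequality, the
existence of invariant credal sets, and a uniform lower bound on the size of
zero sets that survive for all time. Thus no separate moment or tightness
condition is needed at large times. See Section~\ref{sec:DF}.

\item We give two criteria for \eqref{eq:DF}. The first adds an arbitrarily
large lower order term to the hypothesis of \cite{CCCM}, and the second does
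the same for the hypothesis of \cite{ZZ2}. An example shows that exponential
stability can hold when no individual model is ergodic and there is no
convergence in total variation. See Section~\ref{sec:criteria}.
\end{enumerate}
Section~\ref{sec:related} reviews earlier work, and
Section~\ref{sec:conclusion} records what remains open.

\section{Related Work}\label{sec:related}

The problem comes from imprecise probability. The form of the answer comes
from linear operator theory and from finite state control.

\textbf{Contractive Imprecise Semigroups.}
Caprio and Chen \cite{CC} introduced imprecise Markov semigroups and proved
convergence of their Nisio semigroups under uniform Wasserstein contraction,
on Polish spaces of finite diameter. The induced evolution of credal sets is
due to \cite{CCCM}, and Section~\ref{sec:prelim} adapts that construction to
our settings. For $G$-diffusions, invariant sublinear expectations were
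obtained under strong dissipativity in \cite{HLWZ}.

\textbf{Nonlinear Harris Theorems.}
Zhao and Zhao extend the weighted norm argument of Hairer and Mattingly
\cite{HM} to sublinear semigroups, using a local coupling in \cite{ZZ1} and a
local contraction of oscillations in \cite{ZZ2}. Both give \eqref{eq:DF} with
$C=0$ for a weighted discrete metric. Their abstract contraction theorems do
not need the continuity from above that we assume, which corresponds to
compactness of credal sets. Park and Park \cite{PP} prove exponential
convergence for normalized sublinear sub-Markov semigroups of locally
uniformly elliptic diffusions, using Lyapunov bounds, occupation estimates and
compactness. These are all sufficient conditions.

\textbf{Finite State Spaces and Dominions.}
For finitely many states, ergodicity is characterized through accessibility
relations by Hermans and de Cooman \cite{HdC} in discrete time and by De Bock
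\cite{DB} in continuous time. Akian and Gaubert \cite{AG} describe the
periodic orbits of convex monotone additively homogeneous maps on
$\mathbb R^n$. Our condition on viable and absorbing sets is the one player
form of the absence of disjoint dominions, which governs long run average
values in zero-sum games \cite{AGH,H1,H2}.

\textbf{Quasi-Compact Linear Operators.}
Inequality \eqref{eq:DF} originates with Doeblin and Fortet \cite{DF}. For
linear operators, such inequalities lead to quasi-compactness \cite{ITM,Hen},
and the linear counterpart of our theorem is classical. The spectral
decomposition behind it fails for sublinear semigroups
(Example~\ref{ex:periodic}). We use instead two ideas from Doeblin's theory,
as presented in \cite[Chapters~V and~VI]{Doob}: invariant classes cannot be
arbitrarily small, and finitely many classes cannot cycle in continuous time.
Step~2 of Proposition~\ref{prop:slow} is in the spirit of Bergelson's
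intersectivity lemma \cite{Ber}.

\section{Credal Hyperspaces: Regularity and the Induced Semigroup}
\label{sec:prelim}

This section fixes the framework and collects standard duality facts.
Throughout, $E$ has a base point $o$ and we are in one of two settings.
\begin{itemize}[leftmargin=3.5em]
\item[(W)] $(E,d)$ is a complete separable metric space with its Borel
$\sigma$-algebra, and $V=1+d(o,\cdot)$.
\item[(TV)] $E$ is a measurable space, $V:E\to[1,\infty)$ is measurable, and
$d(x,y)=V(x)+V(y)$ for $x\ne y$.
\end{itemize}
Let $\cL$ be the vector lattice of measurable $d$-Lipschitz functions, let
$\cL_+$ be its positive cone, and put $\|f\|_V=\sup|f|/V$. In both settings
$\Lip(V)\le1$ and $d(x,y)\le V(x)+V(y)$. Hence, for every probability measure
$\mu$ with $\mu V<\infty$,
\begin{equation}\label{eq:norm}
 \|f\|_V\le\mu|f|+(1+\mu V)\Lip(f).
\end{equation}
A family of functions is \emph{$\cL$-bounded} if $\Lip$ and $\|\cdot\|_V$ are
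bounded on it. The supremum and the upper limit of an $\cL$-bounded sequence
belong to $\cL$ and obey the same bounds. By a \emph{closed} subset of $E$ we
mean the zero set of a function in $\cL_+$. These are the usual closed sets in
(W) and the measurable sets in (TV).

Let $\cP_1(E)$ be the set of probability measures with $\mu V<\infty$, with
the topology generated by the maps $\mu\mapsto\mu f$, $f\in\cL$. The
\emph{credal hyperspace} $\Cred_E$ consists of its nonempty compact convex
subsets. We give it the Hausdorff distance $d_H$ induced by
\[
 W_d(\mu,\nu)=\sup\{|\mu f-\nu f|:f\in\cL,\ \Lip(f)\le1\}.
\]
This is $W_1$ in (W) and weighted total variation in (TV). For compact $E$ in
(W), we recover the hyperspace and the metric of \cite[Section~7]{CCCM}.

A \emph{sublinear expectation} is a monotone, subadditive, positively
homogeneous map $h:\cL\to\mathbb R$ that preserves constants. It satisfies
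$h(f+b)=h(f)+b$ for $b\in\mathbb R$, and $|h(f)-h(g)|\le h(|f-g|)$. It is
\emph{regular} if $h(f_n)\to0$ for every $\cL$-bounded sequence decreasing
pointwise to $0$.

\begin{lemma}[Support Functionals]\label{lem:support}
\leavevmode
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Let $h$ be regular. Then $h(f_n)\to0$ for every sequence
$f_n\downarrow0$ in $\cL$. Also, $h(f_n)\to h(f)$ whenever $(f_n)$ is
$\cL$-bounded and converges pointwise to $f$.
\item The map $\cP\mapsto h_\cP$ is a bijection from $\Cred_E$ onto the
regular sublinear expectations.
\item $d_H(\cP,\cQ)=\sup_{\Lip(f)\le1}|h_\cP(f)-h_\cQ(f)|
\le h_\cP(V)+h_\cQ(V)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The second claim follows from
$|h(f_n)-h(f)|\le h(\sup_{k\ge n}|f_k-f|)$. In (TV), every sequence
$f_n\downarrow0$ in $\cL$ is $\cL$-bounded, which gives the first claim.

In (W), take a dense sequence $(x_i)$ and put
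$\rho_k=\dist(\cdot,\{x_1,\dots,x_k\})$. Fix $\varepsilon,a>0$. By regularity,
choose $k_j$ with $h(\rho_{k_j})\le\varepsilon4^{-j}$, and set
$\Phi_n=\sum_{j=1}^n2^j\rho_{k_j}$, so that $h(\Phi_n)\le\varepsilon$. We
claim that $f_n\wedge a\le\varepsilon+\Phi_n$ for some $n$. Otherwise there
are points $y_n$ with $f_n(y_n)>\varepsilon$ and $\rho_{k_j}(y_n)\le a2^{-j}$
for $j\le n$. They form a totally bounded set, so they have a cluster point
$y$. Then $f_l(y)\ge\varepsilon$ for all $l$, a contradiction. Therefore
$\lim_nh(f_n)\le2\varepsilon+h((f_1-a)^+)$. Let $a\to\infty$ and
$\varepsilon\to0$.

(b) Each $h_\cP$ is regular by Dini's theorem, and it determines $\cP$ by
Hahn--Banach separation. Conversely, let $h$ be regular. The linear
functionals $\ell\le h$ form a convex set, compact for pointwise convergence,
whose upper envelope is $h$ by the Hahn--Banach theorem. Each of them is
positive, normalized and, by (a), continuous along sequences decreasing to
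$0$. By the Daniell--Stone theorem \cite[Theorem~4.5.2]{Dud}, each is
integration against an element of $\cP_1(E)$.

(c) As $\cQ$ is compact and convex, the minimax theorem \cite{Fan} gives
$\inf_{\nu\in\cQ}W_d(\mu,\nu)=\sup_{\Lip(f)\le1}(\mu f-h_\cQ(f))$. Take the
supremum over $\mu\in\cP$ and symmetrize. The upper bound follows from
$d(x,y)\le V(x)+V(y)$.
\end{proof}

\begin{definition}[Regular Semigroup]\label{def:semigroup}
A \emph{regular semigroup} is a family of maps $\cT_t:\cL\to\cL$, $t\ge0$,
with $\cT_0=\Id$ and $\cT_{s+t}=\cT_s\cT_t$, such that each map
$f\mapsto\cT_tf(x)$ is a regular sublinear expectation and
\[
 \sup_{t\le1}\bigl(\kappa_t+\cT_tV(o)\bigr)<\infty,
 \qquad\text{where }\kappa_t=\sup_{\Lip(f)\le1}\Lip(\cT_tf).
\]
\end{definition}

Both $\kappa_t$ and $\|\cT_tV\|_V$ are submultiplicative and bounded on
$[0,1]$, hence on every bounded interval. By Lemma~\ref{lem:support}, the
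identity $h_{\fN_t(\cP)}=h_\cP\circ\cT_t$ defines a semigroup $(\fN_t)$ on
$\Cred_E$. We write $\Gamma_t(x)=\fN_t(\{\delta_x\})$, so that
\[
 \cT_tf(x)=\max_{\mu\in\Gamma_t(x)}\mu f.
\]
A credal set or a function is \emph{invariant} if it is fixed by every $\fN_t$
or every $\cT_t$, respectively.

Lemma~\ref{lem:support}(c) shows that $\fN_t$ is $\kappa_t$-Lipschitz. Testing
on the sets $\{\delta_x\}$ shows that no smaller constant works. By
submultiplicativity,
\begin{equation}\label{eq:kappa}
 \text{\eqref{eq:stable} holds for some $M,\lambda>0$}
 \quad\Longleftrightarrow\quad\kappa_t<1\text{ for some }t>0.
\end{equation}

\begin{definition}[Absorbing and Viable Sets]
Let $S\subseteq E$ be nonempty and closed. It is \emph{absorbing} if, for all
$x\in S$ and $t\ge0$, every $\mu\in\Gamma_t(x)$ satisfies $\mu(S)=1$. It is
\emph{viable} if, for all $x\in S$ and $t\ge0$, some $\mu\in\Gamma_t(x)$
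satisfies $\mu(S)=1$.
\end{definition}

\section{The Doeblin--Fortet Inequality and Persistent Zeros}\label{sec:DF}

In this section $(\cT_t)$ is a regular semigroup satisfying \eqref{eq:DF} for
all $f\in\cL$, with $m\in\cP_1(E)$. We abbreviate $T=\cT_\tau$. For
$f\in\cL_+$ and $\delta>0$ we use the cutoff
\[
 e_\delta(f)=(1-f/\delta)^+.
\]
It is at most $\mathbf 1_{\{f<\delta\}}$, and it decreases to
$\mathbf 1_{\{f=0\}}$ as $\delta\downarrow0$.

\begin{lemma}[A Priori Estimates]\label{lem:apriori}
There are constants $\gamma\in(0,1)$ and $A,K\ge1$ with the following
properties.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $T^kV\le\gamma^kV+K$ for all $k\ge0$. Moreover,
$\cT_tV\le\omega(t)V+K$, where $\omega(t)\to0$ as $t\to\infty$.
\item $H(f)=\sup_{k\ge0}m(T^kf)$ is a regular sublinear expectation, and
\begin{equation}\label{eq:iter}
 \Lip(T^kf)+\|T^kf\|_V\le A\bigl(\alpha^k\Lip(f)+H(|f|)\bigr).
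\end{equation}
In particular, the iterates of an $\cL$-bounded family form an $\cL$-bounded
family.
\item There are probability measures $\nu_k$, dominated by $H$ on $\cL$, such
that for all $f\in\cL_+$, $y\in E$, $\delta>0$ and $k\ge0$,
\begin{equation}\label{eq:gap}
 \nu_k\bigl(e_\delta(f)\bigr)\ge
 \frac{1-T^kf(y)/\delta}{AV(y)}-\frac{\alpha^k\Lip(f)}{\delta}.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $v=(V-n)^+$, with $n$ so large that $\gamma:=\alpha+C\,mv<1$. Then
$\Lip(Tv)\le\gamma$, and so
\[
 TV\le n+Tv\le\gamma V+\bigl(n+Tv(o)+\gamma V(o)\bigr).
\]
Iteration gives the first bound. For $t=k\tau+s$ with $0\le s<\tau$, it
follows that $\cT_tV\le\gamma^k\cT_sV+K$, which gives the second.

(b) Iterating \eqref{eq:DF} and using \eqref{eq:norm} with $\mu=m$, we find
$A_0\ge1$ such that
\begin{equation}\label{eq:iter0}
 \Lip(T^kf)+\|T^kf\|_V\le
 A_0\Bigl(\alpha^k\Lip(f)+\sum_{i=0}^k\alpha^{k-i}\,m|T^if|\Bigr).
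\end{equation}
By (a), $H$ is finite, and it is clearly a sublinear expectation. Since
$|T^if|\le T^i|f|$, we obtain \eqref{eq:iter} with $A=A_0/(1-\alpha)$.

Let $f_n\downarrow0$ with $\Lip(f_n)\le L$. For fixed $i$, we have
$m(T^if_n)\to0$ by dominated convergence. Hence \eqref{eq:iter0} gives
$\limsup_n\|T^kf_n\|_V\le A_0\alpha^kL$. For every $k\ge1$,
\[
 H(f_n)\le\max_{i<k}m(T^if_n)+\|T^kf_n\|_V\,H(V).
\]
Letting $n\to\infty$ and then $k\to\infty$ proves regularity.

(c) Choose $\mu_i\in\fN_{i\tau}(\{m\})$, and let $\nu_k$ be the probability
measure proportional to $\sum_{i\le k}\alpha^{k-i}\mu_i$. It is dominated by
$H$. Put $e=e_\delta(f)$. Since $-e\le0$, we have
$m|T^i(-e)|=-m(T^i(-e))\le\mu_ie$. Since $-e\le f/\delta-1$, inequality
\eqref{eq:iter0} yields
\[
 1-T^kf(y)/\delta\le-T^k(-e)(y)
 \le AV(y)\bigl(\alpha^k\Lip(f)/\delta+\nu_ke\bigr).\qedhere
\]
\end{proof}

\begin{lemma}[Existence of Invariant Credal Sets]\label{lem:exist}
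For each $x\in E$, the functional $h_x(f)=\limsup_{t\to\infty}\cT_tf(x)$ is
the support functional of an invariant credal set. It satisfies
$h_x(f)\le KA\,H(|f|)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:apriori}(a), $h_x(V)\le K$, so $h_x$ is a sublinear
expectation. Clearly $h_x\circ\cT_s=h_x$ for all $s$. Thus
$h_x(f)=h_x(T^kf)\le K\|T^kf\|_V$. Letting $k\to\infty$ in \eqref{eq:iter}
gives the bound, and hence regularity. Apply Lemma~\ref{lem:support}(b).
\end{proof}

The measures $\nu_k$ lie in the compact credal set associated with $H$. We fix
a cluster point $\nu$ of this sequence. For $f\in\cL_+$, put
$Z_t(f)=\{\cT_tf=0\}$. Monotonicity, subadditivity and the semigroup law give
\begin{equation}\label{eq:Z}
 Z_t(f+g)=Z_t(f\vee g)=Z_t(f)\cap Z_t(g),\qquad Z_t(\cT_sf)=Z_{t+s}(f).
\end{equation}
Call $f\in\cL_+$ \emph{persistent} if there are times $t_n\to\infty$ and
points $x_n\in Z_{t_n}(f)$ with $\sup_nV(x_n)<\infty$.

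\begin{lemma}[Gap for Persistent Zeros]\label{lem:gap}
Let $c=1/(A(K+1))$ and $f\in\cL_+$. If $f$ is persistent, then
$\nu(Z_t(f))\ge c$ for every $t\ge0$. Otherwise, $\nu(Z_t(f))\to0$ as
$t\to\infty$.
\end{lemma}

\begin{proof}
Let $f$ be persistent. Fix $t$ and $k$, and put $g=\cT_tf$. For large $n$, any
$\mu\in\Gamma_{t_n-t-k\tau}(x_n)$ satisfies $\mu(T^kg)=0$ and, by
Lemma~\ref{lem:apriori}(a), $\mu V\le K+1$. So there is a point $y$ with
$T^kg(y)=0$ and $V(y)\le K+1$. By \eqref{eq:gap},
$\nu_k(e_\delta(g))\ge c-\alpha^k\Lip(g)/\delta$. This holds for all $k$, so
$\nu(e_\delta(g))\ge c$. Let $\delta\downarrow0$.

If $\limsup_t\nu(Z_t(f))>0$, choose $R$ with $\nu(V>R)$ below this upper
limit. Then $Z_t(f)$ meets $\{V\le R\}$ for arbitrarily large $t$, so $f$ is
persistent.
\end{proof}

\section{Invariant Credal Sets and Exponential Stability}\label{sec:main}

Suppose that \eqref{eq:DF} holds and exponential stability fails. We first
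construct one persistent function whose orbit does not decay. From it we
obtain a nonconstant invariant function. The characterization then follows
quickly.

\subsection{From Instability to a Persistent Function}

Instability supplies a different slowly mixing function for each time horizon.
In (TV), these functions need not have a pointwise convergent subsequence. We
therefore show that infinitely many of them are small at the same points, and
take their upper limit.

\begin{proposition}[A Persistent Function Without Decay]\label{prop:slow}
Assume \eqref{eq:DF}. If $(\fN_t)$ is not exponentially stable, there is a
persistent $w\in\cL_+$ with $\liminf_k\|T^kw\|_V>0$.
\end{proposition}

\begin{proof}
Write $B_R=\{V\le R\}$.

\emph{Step 1: approximate zeros.} We construct an $\cL$-bounded sequence
$(u_n)$ in $\cL_+$ and constants $R,\sigma>0$ such that, for every $k\ge0$,
\begin{equation}\label{eq:un}
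 \lim_{n\to\infty}\inf_{B_R}T^ku_n=0,\qquad
 \liminf_{n\to\infty}\|T^ku_n\|_V\ge\sigma.
\end{equation}
By \eqref{eq:kappa}, for every $N$ there is $f\in\cL$ with $f(o)=0$,
$\Lip(f)\le1$ and $\Lip(T^Nf)\ge1/2$. By Lemma~\ref{lem:apriori}, there is
$L\ge1$, independent of $N$ and $f$, such that
\[
 \Lip(T^jf)\le L,\qquad|T^jf|\le L(\gamma^jV+1)\qquad(j\ge0).
\]
For $b\in\mathbb R$ and $j\le N$, inequality \eqref{eq:iter} applied to
$T^jf-b$ gives
\[
 \tfrac12\le A\bigl(\alpha^{N-j}L+H(V)\|T^jf-b\|_V\bigr).
\]
Hence there are $j_0$ and $\sigma>0$, independent of $N$ and $f$, with
\begin{equation}\label{eq:sigma}
 \|T^jf-b\|_V\ge\sigma\qquad(b\in\mathbb R,\ 0\le j\le N-j_0).
\end{equation}

Let $n$ be so large that $L\gamma^n\le1/2$. Take $f$ as above for
$N=2n(n+1)+j_0$, and put
\[
 \varepsilon=\gamma^n,\qquad b_j=\inf_E\,(T^jf+\varepsilon V).
\]
For $j\ge2n$ we have $T^jf\ge-L-\varepsilon V/2$. Therefore
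$|b_j|\le L_1:=L(V(o)+1)+V(o)$. The $n$ increments $b_{j+2n}-b_j$, for
$j=2n,4n,\dots,2n^2$, have sum at most $2L_1$. Fix such a $j$ with
$b_{j+2n}-b_j\le2L_1/n$, and define
\[
 u_n=T^jf+\varepsilon V-b_j\ge0.
\]
These functions are $\cL$-bounded, and
\begin{equation}\label{eq:sandwich}
 0\le T^ku_n-(T^{j+k}f-b_j)\le\varepsilon(V+K).
\end{equation}
Together with \eqref{eq:sigma}, this gives the second part of \eqref{eq:un}.

Choose $x$ with $T^{j+2n}f(x)+\varepsilon V(x)\le b_{j+2n}+1/n$. The lower
bound on $T^{j+2n}f$ gives $\gamma^nV(x)\le6L_1$, and \eqref{eq:sandwich}
gives
\[
 T^{2n}u_n(x)\le\eta_n:=(2L_1+1)/n+K\gamma^n.
\]
For $k\le n$, any $\mu\in\Gamma_{(2n-k)\tau}(x)$ thus satisfies
$\mu(T^ku_n)\le\eta_n$ and $\mu V\le6L_1+K$. With $R=2(6L_1+K)$ we have
$\mu(B_R)\ge1/2$, so $\inf_{B_R}T^ku_n\le2\eta_n$. This proves \eqref{eq:un}.

\emph{Step 2: simultaneous approximate zeros.} Let
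$\Lambda=\sup_{k,n}\Lip(T^ku_n)$, which is finite, and let
$\bar\nu=\sum_{l\ge0}2^{-l-1}\nu_l$. Fix a free ultrafilter $\mathcal U$ on
the indices $n$. For $k\ge0$ and $\delta>0$, let
$\varphi_{k,\delta}:E\to[0,1]$ be the weak$^*$ limit of
$\mathbf 1_{\{T^ku_n<\delta\}}$ in $L^\infty(\bar\nu)$ along $\mathcal U$.

For $\mathbf n=(n_1,\dots,n_r)$, put $g_{k,\mathbf n}=\max_iT^ku_{n_i}$. Write
$\lim_{\mathbf n}$ for the iterated limit along $\mathcal U$ in the $r$
variables; it is the limit along the product ultrafilter. Taking one variable
at a time gives, for every measurable set $D$,
\begin{equation}\label{eq:moments}
 \lim_{\mathbf n}\nu_l\bigl(D\cap\{g_{k,\mathbf n}<\delta\}\bigr)
 =\int_D\varphi_{k,\delta}^{\,r}\,d\nu_l.
\end{equation}

Call a pair $(r,R')$ \emph{good} if
$\lim_{\mathbf n}\inf_{B_{R'}}g_{k,\mathbf n}=0$ for every $k$. We have
$\Lip(g_{k,\mathbf n})\le\Lambda$ and
$T^lg_{k,\mathbf n}\le r\,g_{k+l,\mathbf n}$. Apply \eqref{eq:gap}, with index
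$l$, to $g_{k,\mathbf n}$ at points of $B_{R'}$ that nearly minimize
$g_{k+l,\mathbf n}$. By \eqref{eq:moments}, a good pair satisfies
\begin{equation}\label{eq:good}
 \int\varphi_{k,\delta}^{\,r}\,d\nu_l\ge
 \frac1{AR'}-\frac{\alpha^l\Lambda}{\delta}
 \qquad\text{for all }k,l,\delta.
\end{equation}
The right hand side does not depend on $r$.

By \eqref{eq:un}, the pair $(1,R)$ is good. So for each $k$ and $\delta$ there
is $l$ with $\int\varphi_{k,\delta}\,d\nu_l\ge1/(2AR)$. Put $R_1=4AR\,H(V)$.
Markov's inequality gives $\nu_l(V>R_1)\le1/(4AR)$. Hence
$\int_{B_{R_1}}\varphi_{k,\delta}^{\,r}\,d\nu_l$ is positive for $r=1$, and
therefore for every $r$. By \eqref{eq:moments},
$\lim_{\mathbf n}\inf_{B_{R_1}}g_{k,\mathbf n}\le\delta$. As $k$ and $\delta$
are arbitrary, $(r,R_1)$ is good for every $r$.

Now let $r\to\infty$ in \eqref{eq:good}. With
$D_{k,\delta}=\{\varphi_{k,\delta}=1\}$ and $c_1=1/(AR_1)$, we obtain
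\begin{equation}\label{eq:D}
 \nu_l(D_{k,\delta})\ge c_1-\alpha^l\Lambda/\delta.
\end{equation}

\emph{Step 3: exact zeros.} By the definition of $\varphi_{k,\delta}$, the
$\bar\nu$-measure of $D_{k,\delta}\cap\{T^ku_n\ge\delta\}$ tends to $0$ along
$\mathcal U$. Choose $n_1<n_2<\cdots$ such that, for $n=n_i$, it is at most
$2^{-i}$ whenever $k\le i$ and $\delta\in\{1,1/2,\dots,1/i\}$. Put
$w_k=\limsup_iT^ku_{n_i}\in\cL_+$.

Let $q\ge1$ be an integer. By the Borel--Cantelli lemma, $w_k\le1/q$ holds
$\bar\nu$-almost everywhere on $D_{k,1/q}$. So \eqref{eq:D} gives
\[
 \nu_l\bigl(e_{2/q}(w_k)\bigr)\ge\tfrac12(c_1-\alpha^l\Lambda q).
\]
Pass to the cluster point $\nu$ and let $q\to\infty$. This yields
$\nu(w_k=0)\ge c_1/2$ for every $k$. Hence there are points $y_k$ with
$\sup_kV(y_k)<\infty$ and $\lim_iT^ku_{n_i}(y_k)=0$.

Passing to a diagonal subsequence, assume that $\sum_iT^ku_{n_i}(y_k)<\infty$
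for every $k$. Along this subsequence, put $w=\limsup_iu_{n_i}$. Each
$\mu\in\Gamma_{k\tau}(y_k)$ satisfies $\sum_i\mu u_{n_i}<\infty$, and so
$\mu w=0$. Thus $T^kw(y_k)=0$ for every $k$, and $w$ is persistent.

Finally, the functions $z_i=(u_{n_i}-w)^+$ are $\cL$-bounded and tend to $0$
pointwise, so $H(z_i)\to0$. Since $0\le T^ku_{n_i}\le T^kw+T^kz_i$, the
estimates \eqref{eq:iter} and \eqref{eq:un} give
$\|T^kw\|_V\ge\sigma-2A\Lambda\alpha^k$.
\end{proof}

\subsection{From a Persistent Function to an Invariant Function}

The zero sets $Z_t(w)$ could move as $t$ varies. Lemma~\ref{lem:gap} limits
this motion to a permutation of finitely many objects, and divisibility of
time forces the permutation to be trivial.

\begin{proposition}[A Nonconstant Invariant Function]\label{prop:invariant}
Assume \eqref{eq:DF}, and let $w$ be persistent with
$\liminf_k\|T^kw\|_V>0$. Then there is an invariant $u\in\cL$ with
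$0\le u\le1$ that takes both values $0$ and $1$.
\end{proposition}

\begin{proof}
\emph{Step 1: maximal compatible families.} Call $\mathcal F\subseteq\cL_+$
\emph{compatible} if all finite sums of its members are persistent. By
\eqref{eq:Z} and Lemma~\ref{lem:gap}, this means that
\begin{equation}\label{eq:compatible}
 \nu\bigl(Z_t(f_1)\cap\dots\cap Z_t(f_r)\bigr)\ge c
 \qquad(f_1,\dots,f_r\in\mathcal F,\ t\ge0).
\end{equation}
By the same lemma, it suffices to have \eqref{eq:compatible} for large $t$.
Consequently $\mathcal F$ is compatible if and only if $\cT_s\mathcal F$ is.

By Zorn's lemma, each compatible family lies in a maximal one. Let $J$ be
maximal. Then \eqref{eq:compatible} shows that $J$ is a convex cone, and that
it contains every $g\in\cL_+$ lying below one of its members. It is also
closed under suprema of $\cL$-bounded sequences. Indeed,
$Z_t(\sup_if_i)=\bigcap_iZ_t(f_i)$ by Lemma~\ref{lem:support}(a), and
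\eqref{eq:compatible} passes to countable intersections.

Let $J_1,\dots,J_p$ be distinct maximal families. For $i\ne j$, the union
$J_i\cup J_j$ is not compatible. So some member of $J_i$ and some member of
$J_j$ have a sum that is not persistent. Adding these witnesses within each
family, we get $f_i\in J_i$ such that $f_i+f_j$ is not persistent for any
$i\ne j$. The sets $Z_t(f_i)$ have $\nu$-measure at least $c$, while the
measures of their pairwise intersections tend to $0$. Hence $p\le1/c$. From
now on, $p$ denotes the total number of maximal families.

\emph{Step 2: each maximal family is preserved.} Fix $s\ge0$, and consider the
pairs $(J,J')$ of maximal families with $\cT_sJ\subseteq J'$. Every $J$ occurs
in at least one pair, since $\cT_sJ$ is compatible. Every $J'$ occurs in at
most one: if $\cT_s(J_1\cup J_2)\subseteq J'$, then $J_1\cup J_2$ is
compatible, so $J_1=J_2$. There are thus exactly $p$ pairs, and they form the
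graph of a permutation $\pi_s$. The semigroup law gives
$\pi_{s+t}=\pi_s\pi_t$, and hence
\[
 \pi_t=(\pi_{t/p!})^{p!}=\Id.
\]
Fix a maximal family $J$ containing $w$. We have shown that
$\cT_tJ\subseteq J$ for all $t\ge0$.

\emph{Step 3: fixed points of $T$.} Let $\cS=\{u\in J:u\le1,\ Tu=u\}$. By
\eqref{eq:DF}, $\cS$ is $\cL$-bounded. If $v\in J$ satisfies $v\le1$ and
$v\le Tv$, then $(T^kv)$ is increasing and $\cL$-bounded. By Step~1 and
Lemma~\ref{lem:support}(a), its limit is an element of $\cS$ above $v$.
Applying this to the supremum of a sequence in $\cS$, we see that every
countable subset of $\cS$ has an upper bound in $\cS$.

Consider $v=\limsup_kT^kw$. It belongs to $J$, and $v\le K\|w\|_V$ by
Lemma~\ref{lem:apriori}(a). Also
\[
 Tv=\lim_nT\Bigl(\sup_{k\ge n}T^kw\Bigr)\ge v.
\]
If $v=0$, then $H(T^jw)\to0$, and \eqref{eq:iter} applied to $T^jw$ gives
$\liminf_k\|T^kw\|_V=0$, contrary to assumption. So $v\ne0$. After rescaling
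$v$, we conclude that $\cS$ has a nonzero element.

\emph{Step 4: the greatest element of $\cS$.} For each $n$ there is
$v_n\in\cS$ such that $H(g-v_n)\le1/n$ for all $g\in\cS$ with $g\ge v_n$.
Otherwise $\cS$ would contain an increasing sequence $(g_i)$ with
$H(g_{i+1}-g_i)>1/n$. This contradicts Lemma~\ref{lem:support}(a), because the
increments tend to $0$ pointwise.

Let $u\in\cS$ be an upper bound of $(v_n)$. If $g\in\cS$ and $g\ge u$, then
$H(g-u)=0$. Moreover $0\le g-u\le T^k(g-u)$ for every $k$, so \eqref{eq:iter}
gives $g=u$. As $\cS$ is directed, $u$ is its greatest element.

By Step~2, each $\cT_s$ maps $\cS$ into itself, so $\cT_su\le u$. For
$k\tau\ge s$ we get
\[
 u=\cT_s\cT_{k\tau-s}u\le\cT_su\le u.
\]
Thus $u$ is invariant. It vanishes somewhere by \eqref{eq:compatible}. It is
nonzero and $u/\sup u\in\cS$, so $\sup u=1$.

\emph{Step 5: the supremum is attained.} The function
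$e=e_\delta(1-u)=\max\{0,\,u/\delta+1-1/\delta\}$ is a maximum of two
invariant functions, so $e\le\cT_te$ for all $t$. By Lemma~\ref{lem:exist},
$e(x)\le h_x(e)\le KA\,H(e)$ for every $x$. Taking the supremum over $x$ gives
$H(e_\delta(1-u))\ge1/(KA)$ for all $\delta>0$. If $u<1$ everywhere, then
$e_\delta(1-u)\downarrow0$, contradicting Lemma~\ref{lem:support}(a).
\end{proof}

\subsection{The Characterization}

\begin{theorem}[Characterization of Exponential Stability]\label{thm:main}
Let $(\cT_t)$ be a regular semigroup in setting {\rm(W)} or {\rm(TV)}. The
following are equivalent.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item The credal evolution $(\fN_t)$ satisfies \eqref{eq:stable} for some
$M,\lambda>0$.
\item \eqref{eq:DF} holds, and there is at most one invariant credal set.
\item \eqref{eq:DF} holds, and every bounded invariant function in $\cL$ is
constant.
\item \eqref{eq:DF} holds, and every viable set meets every absorbing set.
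\end{enumerate}
In this case there is exactly one invariant credal set $\cK_\star$. For all
$\cP\in\Cred_E$, $f\in\cL$, $x\in E$ and $t\ge0$,
\begin{align}
 d_H(\fN_t(\cP),\cK_\star)&\le Me^{-\lambda t}d_H(\cP,\cK_\star),
 \label{eq:conv}\\
 |\cT_tf(x)-h_{\cK_\star}(f)|
 &\le Me^{-\lambda t}\bigl(V(x)+h_{\cK_\star}(V)\bigr)\Lip(f).
 \label{eq:convf}
\end{align}
\end{theorem}

\begin{proof}
Assume (a). By \eqref{eq:kappa}, inequality \eqref{eq:DF} holds with $C=0$. So
Lemma~\ref{lem:exist} provides an invariant credal set $\cK_\star$. Now
\eqref{eq:stable} gives \eqref{eq:conv} and uniqueness, which proves (b).
Taking $\cP=\{\delta_x\}$ and using Lemma~\ref{lem:support}(c) gives
\eqref{eq:convf}.

Still assuming (a), let $S=\{f=0\}$ be absorbing and $Y=\{g=0\}$ be viable,
with $f,g\in\cL_+$. For every $t$, we have $\cT_tf=0$ on $S$ and $\cT_t(-g)=0$
on $Y$. By \eqref{eq:convf}, $h_{\cK_\star}(f)=h_{\cK_\star}(-g)=0$. Thus some
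$\mu\in\cK_\star$ has $\mu g=\mu f=0$, and then $\mu(S\cap Y)=1$. This proves
(d).

Assume (b), and let $u$ be invariant. By Lemma~\ref{lem:exist}, the
functionals $h_x$ all coincide. Since $h_x(u)=u(x)$, the function $u$ is
constant. This proves (c).

Finally, suppose that \eqref{eq:DF} holds and (a) fails.
Propositions~\ref{prop:slow} and~\ref{prop:invariant} give an invariant $u$
with minimum $0$ and maximum $1$, so (c) fails. The identity
$u(x)=\max_{\mu\in\Gamma_t(x)}\mu u$ shows that $\{u=0\}$ is absorbing and
$\{u=1\}$ is viable. So (d) fails too.
\end{proof}

In discrete time, a deterministic cycle on two states satisfies (c) and (d)
but not (a). Uniqueness of the invariant credal set, however, still detects
periodicity.

\begin{corollary}[Discrete Time]\label{cor:discrete}
If time is restricted to $\{0,1,2,\dots\}$ throughout, statements {\rm(a)} and
{\rm(b)} of Theorem~\ref{thm:main} remain equivalent.
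\end{corollary}

\begin{proof}
Divisibility of time was used only to conclude that $\pi_t=\Id$. In
particular, (a) implies (b) as before. Suppose that (b) holds and (a) fails.
In Step~2 of Proposition~\ref{prop:invariant} we still have $\pi_q=\Id$ for
$q=\tau\,p!$. The construction in Step~3, with $\cT_q$ in place of $T$, gives
a nonzero $u\in J$ with $\cT_qu=u$. It has a zero, so it is not constant.

The functional $h'_x(f)=\limsup_nn^{-1}\sum_{k<n}\cT_kf(x)$ is an invariant
sublinear expectation. It is dominated by $h_x$, and hence regular. By (b),
$h'_x(u)=h_x(u)$. So the periodic sequence $(\cT_ku(x))_k$ has mean equal to
its maximum, and is constant. Therefore $u(x)=h_x(u)$, which does not depend
on $x$ by (b). This is a contradiction.
\end{proof}

\subsection{Stability Under Perturbation}

The perturbation bounds of \cite{CCCM} are stated for two semigroups that are
both known to contract. Under \eqref{eq:DF}, stability of the perturbed
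semigroup becomes part of the conclusion. The argument is familiar from the
linear theory \cite{KL}.

\begin{proposition}[Persistence of Exponential Stability]
Let $(\cT_t)$ satisfy the conditions of Theorem~\ref{thm:main}, and fix data
$(\tau,\alpha,C,m)$. There are $k\ge1$ and $\varepsilon_0>0$ with the
following property. Let $(\widetilde\cT_t)$ be a regular semigroup satisfying
\eqref{eq:DF} with these data, and suppose that for some
$\varepsilon\le\varepsilon_0$,
\[
 \|\cT_{i\tau}f-\widetilde\cT_{i\tau}f\|_V\le\varepsilon\Lip(f)
 \qquad(f\in\cL,\ 1\le i\le k).
\]
Then its credal evolution is exponentially stable, and its invariant credal
set satisfies
$d_H(\cK_\star,\widetilde\cK_\star)\le2\varepsilon\,h_{\cK_\star}(V)$.
\end{proposition}

\begin{proof}
Let $\Lip(f)\le1$. Adding a constant, assume that $h_{\cK_\star}(f)=0$. By
\eqref{eq:convf}, for $i\le k$ we have
$\|\widetilde\cT_{i\tau}f\|_V\le M'e^{-\lambda i\tau}+\varepsilon$, where
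$M'=M(1+h_{\cK_\star}(V))$. Iterating \eqref{eq:DF} gives
\[
 \Lip(\widetilde\cT_{k\tau}f)\le\alpha^k+C\,(mV)\sum_{i<k}\alpha^{k-1-i}
 \bigl(M'e^{-\lambda i\tau}+\varepsilon\bigr).
\]
This is at most $1/2$ if $k$ is large and $\varepsilon_0$ is small, so
\eqref{eq:kappa} applies. Inserting $\widetilde\fN_{k\tau}(\cK_\star)$ in the
triangle inequality gives
$d_H(\cK_\star,\widetilde\cK_\star)\le\varepsilon h_{\cK_\star}(V)
+\frac12d_H(\cK_\star,\widetilde\cK_\star)$.
\end{proof}

\section{Verifiable Criteria and Noncontractive Examples}\label{sec:criteria}

We now give one way to check \eqref{eq:DF} in each setting, and compare the
results with those of \cite{CCCM} and \cite{ZZ2}.

\subsection{Imprecise Markov Semigroups}

In setting (W), let $(P_t^\theta)_{t\ge0}$, $\theta\in\Theta$, be a nonempty
family of Markov semigroups given by transition kernels. Put
$U_tf=\sup_\theta P^\theta_tf$. For a partition $\Delta$ of $[0,t]$ with
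increments $s_1,\dots,s_n$, put $U^\Delta=U_{s_1}\cdots U_{s_n}$. The
\emph{Nisio semigroup} \cite{Nis,NR} is $\cT_tf=\sup_\Delta U^\Delta f$.

\begin{corollary}[A Criterion on the Individual Models]\label{cor:nisio}
Let $\Psi\ge V$ be a real valued Borel function such that $\{\Psi\le aV\}$ is
totally bounded for every $a$, and put $\|f\|_\Psi=\sup|f|/\Psi$. Suppose that
there are $\lambda_0>0$ and $c_0,C_0\ge0$ such that, for all $\theta$, $t\ge0$
and $f\in\cL$,
\begin{equation}\label{eq:model}
 P^\theta_t\Psi\le e^{c_0t}\Psi,\qquad
 \Lip(P^\theta_tf)\le e^{-\lambda_0t}\Lip(f)+C_0te^{c_0t}\|f\|_\Psi.
\end{equation}
Then the Nisio semigroup is regular and satisfies \eqref{eq:DF}. Its credal
evolution is therefore exponentially stable if and only if every viable set
meets every absorbing set. This holds, in particular, if $E$ is the only set
that is absorbing for every model.
\end{corollary}

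\begin{proof}
The bound $\|P^\theta_tf\|_\Psi\le e^{c_0t}\|f\|_\Psi$ and the second bound in
\eqref{eq:model} are preserved by suprema. Taken together, they are also
preserved by composition, with the times added. Hence they hold for $U^\Delta$
and $\cT_t$. This gives the local bounds in Definition~\ref{def:semigroup},
since $\|f-f(o)\|_\Psi\le\Lip(f)$.

As $U_{s+t}\le U_sU_t$, the functions $U^\Delta f$ increase under refinement.
Inserting a partition point gives $\cT_{s+t}\le\cT_s\cT_t$. These functions
are uniformly Lipschitz and $E$ is separable, so $\cT_tf$ is their increasing
limit along some sequence of partitions. Monotone convergence then gives
$\cT_s\cT_t\le\cT_{s+t}$.

For $\eta>0$, let $F$ consist of $o$ and a finite $\eta$-net of
$\{\eta\Psi\le V\}$. Treating this set and its complement separately gives
\begin{equation}\label{eq:net}
 \|f\|_\Psi\le\eta\Lip(f)+\max_F|f|.
\end{equation}
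So $\|f_n\|_\Psi\to0$ for every $\cL$-bounded sequence $f_n\downarrow0$, which
proves regularity. For small $\eta$, \eqref{eq:net} also yields \eqref{eq:DF},
with $\tau=1$ and $m$ uniform on $F$. Finally, $P^\theta_t\le\cT_t$, so a set
absorbing for $(\cT_t)$ is absorbing for each model.
\end{proof}

The hypothesis of \cite{CCCM} is the case where $E$ is compact, $\Psi$ is
constant and $C_0=0$. The proof then gives $\kappa_t\le e^{-\lambda_0t}$,
which recovers their theorem with its constants. The next example is an
imprecise version of the classical linear learning models \cite{Nor}.

\begin{example}[Nonergodic Models with a Stable Credal Evolution]
\label{ex:learning}
Let $E=\mathbb R$, $o=0$, $\phi_0(x)=x/2$ and $\phi_1(x)=(x+1)/2$. Let
$p_\theta:\mathbb R\to[0,1]$ be $\ell$-Lipschitz functions, each constant on
$(-\infty,0]$ and on $[1,\infty)$. Define
\[
 Q_\theta f=(1-p_\theta)\,f\circ\phi_0+p_\theta\,f\circ\phi_1,
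 \qquad P^\theta_t=e^{t(Q_\theta-\Id)}.
\]
Assume that at every $x$ some model has $p_\theta(x)>0$ and some model has
$p_\theta(x)<1$. We show that the credal evolution is exponentially stable.

Take $\Psi=V^2$. Then $Q_\theta\Psi\le3\Psi$, and
\[
 \Lip(Q_\theta f)\le\tfrac12\Lip(f)+2\ell\max_{[0,1]}|f|.
\]
Both maps preserve $[0,1]$, so
$\Lip(Q^k_\theta f)\le2^{-k}\Lip(f)+8\ell k\|f\|_\Psi$. Averaging over the
Poisson distribution gives \eqref{eq:model} with $\lambda_0=1/2$, $c_0=2$ and
$C_0=8\ell$.

An absorbing set is closed and is preserved by $\phi_0$ and $\phi_1$, so it
contains $[0,1]$. The function $\Phi=\dist(\cdot,[0,1])$ satisfies
$Q_\theta\Phi\le\Phi/2$, and hence $\cT_t\Phi\le e^{-t/2}\Phi$. A viable set
is therefore at distance $0$ from $[0,1]$. Being closed, it meets $[0,1]$. So
Corollary~\ref{cor:nisio} applies.

Now take just two models. Let $p_1(x)=x$ on $[0,1]$, and let $p_2$ interpolate
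linearly between the values
\[
 p_2(0)=p_2(1)=\tfrac12,\qquad p_2(\tfrac17)=p_2(\tfrac13)=1,\qquad
 p_2(\tfrac27)=p_2(\tfrac47)=p_2(\tfrac23)=0.
\]
The assumption holds, by the first model on $(0,1)$ and by the second
elsewhere. The first model has the invariant laws $\delta_0$ and $\delta_1$.
The second has the uniform laws on $\{\frac13,\frac23\}$ and on
$\{\frac17,\frac27,\frac47\}$. Hence neither model is a Wasserstein
contraction for any metric, even on $[0,1]$, and the theorem of \cite{CCCM}
does not apply. The Harris theorems of \cite{ZZ1,ZZ2} do not apply either.
Both models fix $\mathbf 1_{\mathbb Q}$, so the Nisio formula fixes it too,
and there is no convergence in any weighted total variation distance.
\end{example}

\subsection{A Harris Theorem Without Local Mixing}

Write $\osc f=\sup f-\inf f$.

\begin{corollary}[Weighted Total Variation]\label{cor:harris}
Let $(\cT_t)$ be a regular semigroup in setting {\rm(TV)}, and put
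$T=\cT_\tau$ for some $\tau>0$. Suppose that $TV\le\gamma_0V+K_0$ with
$0<\gamma_0<1$. Suppose also that there are $R>2K_0/(1-\gamma_0)$,
$\vartheta\in[0,1)$, $C_0\ge0$ and $m\in\cP_1(E)$ such that
\begin{equation}\label{eq:local}
 |Tf(x)-Tf(y)|\le\vartheta\osc f+C_0\,m|f|
\end{equation}
for all bounded measurable $f$ and all $x,y$ with $V(x)+V(y)\le R$. Then
Theorem~\ref{thm:main} holds with the requirement \eqref{eq:DF} deleted from
{\rm(b)}, {\rm(c)} and {\rm(d)}.
\end{corollary}

\begin{proof}
We use the change of weight from \cite{HM}; see also \cite[Theorem~4.2]{ZZ2}.
Replacing $V$ by $V_\beta=1+\beta V$, with $\beta>0$, leaves $\cL$ and
$\Cred_E$ unchanged and replaces $d$ by an equivalent metric. So it suffices
to prove \eqref{eq:DF} for the weight $V_\beta$.

Let $f$ have Lipschitz constant $1$ for this weight. With $b=\sup(f-V_\beta)$,
the function $g=f-b$ satisfies $|g|\le V_\beta$. Fix $x\ne y$ and put
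$s=V(x)+V(y)$. If $s>R$, then
\[
 \frac{|Tf(x)-Tf(y)|}{2+\beta s}\le\frac{2+\beta(\gamma_0s+2K_0)}{2+\beta s}
 \le\frac{2+\beta(\gamma_0R+2K_0)}{2+\beta R}<1.
\]
If $s\le R$, let $\chi$ denote truncation to $[-1,1]$, and put
$f_1=\chi(g)-\chi(-b)$. Then $\osc f_1\le2$, $|f_1|\le|f|$ and
$|g-\chi(g)|\le\beta V$. Applying \eqref{eq:local} to $f_1$ gives
\[
 |Tf(x)-Tf(y)|\le2\vartheta+\beta(\gamma_0R+2K_0)+C_0\,m|f|.
\]
Choose $\beta$ so that the first two terms have sum less than $2$, and divide
by $2+\beta s$. The two cases give \eqref{eq:DF} by homogeneity.
\end{proof}

\begin{remark}[Scope of the Local Condition]
After adding $1$ to the Lyapunov function, the hypotheses of
\cite[Theorem~4.2]{ZZ2} give the drift condition and \eqref{eq:local} with
$C_0=0$. In that case the proof above yields a strict contraction directly.

With $C_0>0$, no overlap between transition laws is required. For instance,
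\eqref{eq:local} holds if, for some $\varepsilon>0$, we have
$T\mathbf 1_D\le\vartheta$ on $\{V\le R\}$ whenever $m(D)\le\varepsilon$. To
see this, shift $f$ towards $0$ until $\inf f\le0\le\sup f$, which does not
increase $m|f|$. Markov's inequality then gives
$Tf^\pm\le\vartheta\sup f^\pm+m|f|/\varepsilon$ on $\{V\le R\}$.

If $V$ has finite sublevel sets, this condition follows from the drift
condition: take $m$ uniform on a large sublevel set and $\varepsilon$ small.
Thus, on countable spaces with such a Lyapunov function, exponential stability
is decided by viable and absorbing sets alone. This extends the finite state
picture of \cite{DB}.
\end{remark}

\subsection{Sharpness}

Neither half of condition (b) in Theorem~\ref{thm:main} can be dropped. For
the flow of $\dot x=-x^3$ on $[-1,1]$, the only invariant credal set is
$\{\delta_0\}$, yet $\kappa_t=1$ for all $t$. In the other direction,
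\eqref{eq:DF} alone does not even force orbits to converge. The following
example is a multiplicative version of the travelling waves known for
Hamilton--Jacobi equations without strict convexity \cite{BS}.

\begin{example}[Periodic Orbits Under the Doeblin--Fortet Inequality]
\label{ex:periodic}
Let $E$ consist of the circle $\mathbb T=\mathbb R/\mathbb Z$, with arc
distance $|\cdot|$, and a point $\partial$ at distance $1$ from all others.
Let $\cT_0=\Id$. For $t>0$, put $\cT_tf(\partial)=f(\partial)$ and
\[
 \cT_tf(x)=f(\partial)+\max_{y\in\mathbb T}
 e^{-|x+t-y|}\bigl(f(y)-f(\partial)\bigr)^+,\qquad x\in\mathbb T.
\]
The triangle inequality gives the semigroup law, and Dini's theorem gives
regularity. Since $\Lip(\cT_tf)\le\osc f$ for $t>0$, a finite net as in
\eqref{eq:net} gives \eqref{eq:DF}.

If $f(\partial)=0$ and $f=e^\psi$ on $\mathbb T$ with $\Lip(\psi)\le1$, then
$\cT_tf(x)=f(x+t)$. So there are nonconvergent periodic orbits, and they span
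an infinite dimensional space. For a linear Markov operator on a compact
space, \eqref{eq:DF} forces the periodic functions to span a finite
dimensional space \cite{ITM}.
\end{example}

\section{Conclusion}\label{sec:conclusion}

Exponential stability of a credal evolution splits into a regularity property,
the Doeblin--Fortet inequality, and a qualitative property, uniqueness of the
invariant credal set. Each is necessary, and together they are sufficient. The
state space need not be compact, and the individual models need not be
contractive or even ergodic. In continuous time, the qualitative property can
be read from the viable and absorbing sets.

Two questions remain. Our proof is by contradiction and gives no explicit
values of $M$ and $\lambda$, whereas the theorems of \cite{CCCM,ZZ2} give
explicit rates under their stronger hypotheses. It would be useful to bound
the rate through quantitative accessibility estimates. Also,
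Example~\ref{ex:periodic} leaves open which additional conditions make every
orbit converge when there are several invariant credal sets.

\end{document}
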